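# Wide Networks Adapt Late: What Tangent-Kernel Discrepancy Minimization Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies domain adaptation regression with a wide network trained on the squared loss plus the maximum mean discrepancy of its own tangent kernel, an objective proposed by Wu et al. (2022). The existing analysis linearizes the network, which makes the penalty constant. We analyze the nonlinear gradient flow and find three regimes at width $m$. For times $t\ll m$, the penalty has no effect. For $m\log m\ll t\ll m^2$, the network interpolates the labels with a new, explicit, deterministic kernel learned from the unlabeled data. On the scale $m^2$, the labels begin to move the features. The error bounds are nonasymptotic and free of the input dimension.

We then determine whether the learned kernel adapts. With one hidden layer and $K+1$ separated domains, training removes an unknown $K$-dimensional nuisance subspace. It attains target risk $\tilde O(1/n)$ over a nonparametric class from $n$ noiseless source labels, with polynomial width, time and unlabeled sample size. Deep networks whose last hidden layer is a bottleneck pass through the same regimes, but lose only $K$ dimensions of function space. They keep a constant error on problems that the shallow network solves exactly.

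## 1 Introduction

Domain adaptation uses labels from a source domain to predict in a target domain where labels are scarce or absent. The usual deep learning approach adds a discrepancy penalty to the training loss [4, 5]. It is motivated by bounds that hold for any predictor with small loss and small discrepancy [2, 3]. Such predictors can be good or bad on the target [6, 7], so success depends on which one training selects.

Wu, He, Wang, Guan and Ainsworth [1] asked how overparameterization affects the convergence and generalization of these methods. Their algorithm DINO-TRAIN penalizes the distance between the mean parameter gradients of the network in two domains. This distance is the maximum mean discrepancy (MMD) of the neural tangent kernel (NTK), and it requires no choice of a feature layer. Their convergence theorem is derived for the linearized network. The gradients of a linearized network do not change, so the penalty drops out of the dynamics. What the penalty does to a trained network is therefore left open.

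We answer this question for smooth activations. The penalty acts at times proportional to the width, which no infinite-width limit at fixed time can see.

| Time | Neurons | Predictor |
|---|---|---|
| $t\ll m$ | stay at initialization | NTK regression, unaffected by the penalty |
| $t\asymp m$ | follow a flow that ignores the labels | in transition |
| $m\log m\ll t\ll m^2$ | rest where their domain means agree | interpolation with a new kernel $\mathcal K_*$ |
| approaching $m^2$ | drift under the labels | feature learning begins |

Here $\ll$ hides factors $m^{o(1)}$. The paper makes three contributions.

- *Training Dynamics:* We prove this description at finite width and give a formula for $\mathcal K_*$ (Theorem 4.4). The result covers any number of domains, empirical or population penalties, and labels in any of the domains.
- *Provable Adaptation:* For one hidden layer, we prove a target risk bound for gradient flow from random initialization, with disjoint domain supports and no target labels (Theorem 4.6). To our knowledge, this is the first such guarantee for discrepancy-penalized training of a nonlinear network over a nonparametric class.
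- *Effect of Depth:* We extend the dynamics to bottleneck networks of every depth with all layers trained (Theorem 4.7), and prove that depth can destroy the adaptation (Theorem 5.2).

Section 2 reviews related work and Section 3 gives the setting. Section 4 states the main results, Section 5 works out two examples, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Domain Adaptation

Discrepancy bounds [2, 3] and the counterexamples to invariant representations [6, 7] concern hypothesis classes and do not follow a training algorithm. Positive results for distribution matching are known for linear structural models [8, 9]. Jiao et al. [10] bound the approximation and statistical errors of a neural adaptation estimator. Chuang et al. [11] show that a more complex encoder can hurt adaptation, and Theorem 5.2 proves an effect of this kind for the predictor that gradient flow selects. The NTK-MMD also appears in two-sample testing [12], and loss gradients have been matched across labeled domains [13]. Positive reweighting of the examples is known to leave the NTK interpolant unchanged [14], [1, Theorem A.1].

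### 2.2 Overparameterized Neural Networks

Unregularized wide networks stay close to their linearization [15, 16, 17], although a narrow layer breaks this property [18]. The work closest to ours concerns delayed generalization under weight decay. Lyu et al. [19] prove a transition out of the kernel regime for homogeneous networks with large initialization. Boursier et al. [20], building on [21], show for a fixed model that vanishing weight decay produces interpolation followed by a slow drift along the interpolating manifold.

We use the same idea of separated time scales. In our problem the regularization strength is fixed and the small parameter is $1/m$, so the parameter dimension diverges in the limit. We also identify the predictor at the end of the drift. Width-dependent time scales in unregularized training have been derived by dynamical mean-field theory [22]. Our last regime, where the output weights track their optimum while the features move, resembles the two-timescale regime of [23], here without a separation of learning rates.

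## 3 Preliminaries

### 3.1 Notation and Neural Network Architecture

The domains $\mathbb P_0,\dots,\mathbb P_K$ are empirical or population distributions of inputs $z$, and $\mathbb P_0$ is the source. Put $\nu_k=\mathbb P_k-\mathbb P_0$. Each input has a feature vector $x=x(z)\in\mathbb R^d$ and a gate $g(z)\in\mathbb R$, with $|x|,|g|\le R$. The gate is the distribution-dependent factor of [1], held fixed as in the analysis there. Taking $g\equiv1$ gives an ordinary network. Define

$$\psi(w;z)=g(z)\sigma(w\cdot x),\qquad f_\theta(z)=\frac1{\sqrt m}\sum_{j=1}^m a_j\psi(w_j;z),\qquad \theta_j=(a_j,w_j). \tag{1}$$

Throughout, $\sigma\in C^3$ has bounded first, second and third derivatives. We call $\sigma$ *leaky* if it is not affine and $\sigma'\ge\kappa>0$. An example is $\sigma(t)=\frac12(t+\log(1+e^t))$. The weights are initialized independently, with $a_j\sim\mathrm{Unif}[-1,1]$ and $w_j\sim\mathcal N(0,\Lambda)$, where $0\prec\Lambda\preceq I$. Deep networks are treated in Subsection 4.4.

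The labeled inputs are $X=(z_1,\dots,z_n)$. They have labels $Y=(y_i)\in[-1,1]^n$ and positive weights $\omega_i$ summing to one. Write

$$\Psi(w)=\big(\sqrt{\omega_i}\,\psi(w;z_i)\big)_{i\le n}.$$

We fix a test distribution $\mathbb Q$ and write $\|\cdot\|_{\mathbb Q}$ for the norm of $L^2(\mathbb Q)$.

### 3.2 Tangent-Kernel Discrepancy Minimization

For $\mu\in(0,1]$, the objective is

$$\mathcal L(\theta)=\frac12\sum_{i=1}^n\omega_i\big(f_\theta(z_i)-y_i\big)^2+\frac\mu2\,\mathrm{MMD}_\theta^2,\qquad \mathrm{MMD}_\theta^2=\sum_{k=1}^K\Big|\int\nabla_\theta f_\theta\,d\nu_k\Big|^2. \tag{2}$$

For $K=1$ this is [1, Eqs. (7)–(8)]. We study the gradient flow $d\theta/dt=-\nabla\mathcal L(\theta)$ and write $f_t=f_{\theta(t)}$. Let $f_t^{\rm lin}$ be the network linearized at the same initialization and trained without the penalty.

Define the *mean gap* of a neuron and the squared norm of its Jacobian:

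$$D(w)=\Big(\int\psi(w;z)\,d\nu_k(z)\Big)_{k\le K}\in\mathbb R^K,\qquad q(w)=\|\nabla D(w)\|_F^2 .$$

Differentiating (1) gives

$$\frac12\mathrm{MMD}_\theta^2=\frac1m\sum_{j=1}^mV(\theta_j),\qquad V(a,w)=\frac12|D(w)|^2+\frac12a^2q(w). \tag{3}$$

We call $\mathcal M=\{w:D(w)=0\}$ the set of *matched neurons*.

## 4 The Dynamics of Adaptation

### 4.1 The Learned Kernel

**Assumption 4.1.** (i) For some $\gamma\in(0,1]$, we have $\nabla D(w)\nabla D(w)^T\succeq\gamma^2I_K$ for all $w$. (ii) The vectors $\Psi(w)$, $w\in\mathcal M$, span $\mathbb R^n$.

Part (ii) says that matched neurons can fit the labels. Part (i) follows from a geometric condition. Call the domains *$\gamma_0$-separated* if, for every nonempty proper subset $I\subset\{0,\dots,K\}$, some unit vector $e$ satisfies $g(z)\,e\cdot x\ge\gamma_0$ almost surely in the domains of $I$ and $g(z)\,e\cdot x\le-\gamma_0$ almost surely in the others. For two domains and $g\equiv1$, this is linear separability with a margin.

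**Lemma 4.2.** *If $\sigma$ is leaky and the domains are $\gamma_0$-separated, then Assumption 4.1(i) holds with $\gamma=\min(1,\kappa\gamma_0)$.*

For the deep networks of Subsection 4.4, separation is automatic. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on $\sigma,R,K,\gamma$.

Let $\bar\theta(s)=(\bar a(s),\bar w(s))$ solve the *label-free flow* of one neuron,

$$\bar\theta'(s)=-\nabla V(\bar\theta(s)), \tag{4}$$

from a random initial neuron $(a_0,w_0)$. Put $\rho=|a_0|+|D(w_0)|$.

**Lemma 4.3.** *Under Assumption 4.1(i), $\bar\theta(s)$ converges to a point $(0,w^\infty)$, and*

$$|\bar a(s)|+|D(\bar w(s))|+|\bar\theta'(s)|+|\bar w(s)-w^\infty|\le C\rho e^{-\gamma^2s}.$$

*The law of $w^\infty$ has support $\mathcal M$. If (ii) also holds, then*

$$\lambda:=\min\Big(1,\ \inf_{0\le s\le\infty}\lambda_{\min}\big(\mathbb E\,\Psi(\bar w(s))\Psi(\bar w(s))^T\big)\Big)>0.$$

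The learned kernel and its interpolant are

$$\mathcal K_*(z,z')=\mathbb E\left[\frac{\psi(w^\infty;z)\,\psi(w^\infty;z')}{q(w^\infty)}\right],\qquad f_*=\mathcal K_*(\cdot,X)\,\mathcal K_*(X,X)^{-1}Y. \tag{5}$$

The kernel depends on the input distributions and not on the labels.

### 4.2 Gradient Flow Training

For $\delta\in(0,1/2)$, put

$$A=\frac{e^{\sqrt{\log m}}}{\lambda\delta},\qquad s=\frac{\mu t}m,\qquad \tau=\frac{\mu t}{m^2},\qquad s_0=\frac{2\log m}{\gamma^2}.$$

We write $u\lesssim v$ if $u\le A^Cv$. For a fixed problem and fixed $\delta$, the hidden factor is $m^{o(1)}$. Let $\bar\theta_j$ solve (4) from $\theta_j(0)$, with limit $(0,w_j^\infty)$.

**Theorem 4.4.** *Under Assumption 4.1 there are $C_0,C_1$ such that, if $m\ge A^{C_1}$, the following statements hold with probability at least $1-\delta$. Parts (a)–(d) hold simultaneously for all $t$ with $\tau\le A^{-C_0}$.*

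*(a) (No adaptation.) If $s\le1$, then $\|f_t-f_t^{\rm lin}\|_{\mathbb Q}\lesssim m^{-1/2}+s$.*

*(b) (Label-free feature learning.) $\max_j|\theta_j(t)-\bar\theta_j(s)|\lesssim m^{-1/2}+\tau$.*

*(c) (The adapted predictor.) If $s\ge2s_0$, then*

$$\|f_t-f_*\|_{\mathbb Q}\lesssim m^{-1/2}+\tau .$$

*(d) (Onset of label-driven feature learning.) Let $G(w)=\big(Y^T\mathcal K_*(X,X)^{-1}\psi(w;X)\big)^2/(2q(w))$, and let $\nabla_{\mathcal M}G$ be its gradient along $\mathcal M$. If $s\ge2s_0$, then*

$$\max_j\big|w_j(t)-w_j^\infty-\tau\,\nabla_{\mathcal M}G(w_j^\infty)\big|\lesssim m^{-1/2}+\tau^2 .$$

*(e) (All later times.) For every $t$ with $s\ge s_0$, the training loss is $\lesssim1/m$, and*

$$\mathrm{MMD}_{\theta(t)}+\max_k\Big|\int f_t\,d\nu_k\Big|\lesssim m^{-1/2}.$$

The width condition holds once $m$ exceeds a polynomial in $1/(\lambda\delta)$.

**Remark.** The two terms of $V$ play different roles. The first drives each neuron to $\mathcal M$. The second is a weight decay on $a_j$ at the neuron's own rate $q(w_j)$. It erases the random initial function and shrinks the output weights to order $m^{-1/2}$. The network then minimizes $\sum_jq(w_j)a_j^2$ subject to interpolation, which gives (5).

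The difficulty is that the neurons travel a distance of order one, which could change the output by order $\sqrt m$. The proof shows that the cancellation among the signs of the $a_j$ survives this motion and the feedback from the labels.

### 4.3 Generalization with One Hidden Layer

**Assumption 4.5.** We have $g\equiv1$, $\Lambda=I$, and $\sigma$ is leaky. The last coordinate of $x$ equals one. There is a $K$-dimensional nuisance subspace $\mathcal S\perp e_d$, with $\mathcal U=\mathcal S^\perp$, such that:

1. the projection $\Pi_{\mathcal U}x$ has the same law in all domains;
2. the domains are $\gamma_0$-separated by vectors in $\mathcal S\oplus\mathbb Re_d$.

The algorithm does not know $\mathcal S$. Subject to separation, the nuisance may depend on $\Pi_{\mathcal U}x$ in an arbitrary way in each domain. For example, it may predict the label in the source and mislead in the target.

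**Theorem 4.6.** *Suppose Assumption 4.5 holds and the law of $\Pi_{\mathcal U}x$ has no atoms. Let the labels be*

$$f^\circ(x)=\mathbb E_u[\beta(u)\sigma(u\cdot x)],\qquad u\sim\mathcal N(0,I_{\mathcal U}),\qquad\mathbb E\beta(u)^4\le B^4,$$

*with $|f^\circ|\le1$ on the source. Draw $n$ independent labeled source examples and set $\omega_i=1/n$. Then $\lambda_0=\min(1,\lambda_{\min}(\mathbb E_u\Psi(u)\Psi(u)^T))$ is almost surely positive.*

*Compute the penalty from $N$ further independent unlabeled examples per domain, where $m,N\ge(n/(\lambda_0\delta))^C$. Let $\mathbb Q$ be any fixed distribution on $\{|x|\le R\}$ with the same law of $\Pi_{\mathcal U}x$ as the source. With probability at least $1-\delta$,*

$$\|f_t-f^\circ\|_{\mathbb Q}^2\le C(1+B^2)\,\frac{\log^3(2n)+\log(1/\delta)}n\qquad\text{whenever }\ 2s_0m\le\mu t\le m^{3/2}.$$

The bound applies to each $\mathbb P_k$ and to unseen domains with new nuisance distributions. In this model a purpose-built estimator could recover $\mathcal S$ from the domain means. The theorem shows that generic training on (2) finds it without being told that such a subspace exists.

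### 4.4 Deep Networks

For $L\ge3$, consider

$$f(z)=\frac{g(z)}{\sqrt m}\sum_{j=1}^ma_j\sigma(h_j(z)).$$

Here $(h_1,\dots,h_m)$ is the linear output of a fully connected network with $L-2$ hidden layers of width $m'$ and activation $\sigma$. Its weights are standard Gaussian, and each layer after the first is scaled by $1/\sqrt{m'}$. All $L$ layers are trained by gradient flow on (2), and all enter the penalty. We let $m'\to\infty$ before $m$, which is the order of limits in [15].

**Theorem 4.7.** *Let $\sigma$ be leaky. Let $Z$ be a finite set of pairwise nonparallel vectors containing the training and test inputs, with $g\ne0$ on $Z$. Suppose the labeled inputs are distinct, the domains have disjoint supports, and each of $\mathbb P_1,\dots,\mathbb P_K$ charges an unlabeled point.*

*(a) For fixed $m$ and $T$, the predictions and the MMD on $[0,T]$ converge in law, as $m'\to\infty$, to those of a model (1) that satisfies Assumption 4.1. Its features $x(z)$ and covariance $\Lambda$ do not depend on $m$. Hence Theorem 4.4 applies to it.*

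*(b) The reproducing kernel Hilbert space of the resulting $\mathcal K_*$ is exactly*

$$\mathcal H=\Big\{\phi\in\mathbb R^Z:\int\phi\,d\nu_k=0\ \text{ for }k=1,\dots,K\Big\}.$$

Under Assumption 4.5, the shallow network loses every function that depends on the nuisance. The deep network keeps every function whose domain means agree.

### 4.5 Discussion

#### 4.5.1 The Order of Limits

Taking $m\to\infty$ and then $t\to\infty$, as in [1, Theorem 4.4], gives the unpenalized NTK predictor by Theorem 4.4(a). In the opposite order, part (e) forces equal mean predictions in all domains, which the NTK predictor does not have in general. The linearized theory thus describes training before the penalty acts.

#### 4.5.2 The Number of Domains

Under Assumption 4.1(i), $\mathcal M$ is a manifold of dimension $d-K$. Let $g\equiv1$ and let $\sigma$ be leaky. If $\mathcal K_*$ is unchanged when either argument is translated by $v$, then $\sigma(w^\infty\cdot(x+v))=\sigma(w^\infty\cdot x)$ almost surely. Since $\sigma$ is injective and $w^\infty$ has support $\mathcal M$, this gives $v\perp\mathcal M$. The learned kernel can therefore remove at most $K$ directions, and Theorem 4.6 attains this limit.

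## 5 Examples

### 5.1 The Delay Is Visible in the Target Risk

Take $\sigma(t)=\frac12(t+\log(1+e^t))$, $g\equiv1$, $\Lambda=I$ and $\xi\sim\mathrm{Unif}[-2,2]$. The source input is $(\xi,0,1)$. Consider two problems, indexed by $\pm$, with target inputs $(\xi\pm1,2,1)$. In every domain the label is $\xi/2$. Train both problems with the population penalty, $\mu=1$, and the same labeled sample and initialization. Let $\mathcal E_\pm(t)$ be the target risks.

**Corollary 5.1.** *Fix $n$, put $t=m^b$, and let $m\to\infty$. If $0<b<1$, then $\mathcal E_++\mathcal E_-\ge\frac14-o_P(1)$. If $1<b<2$, then with probability at least $1-\delta$ over the labeled sample,*

$$\mathcal E_++\mathcal E_-\le C\,\frac{\log^3(2n)+\log(1/\delta)}n+o_P(1).$$

At a fixed training time, widening the network eventually switches adaptation off.

### 5.2 Depth Destroys the Adaptation

Let $z_i^\pm=(e_i,\pm1,1)\in\mathbb R^{n+2}$ for $i\le n$, and take $g\equiv1$. The source is uniform on the points $z_i^-$, all labeled. The target is uniform on the points $z_i^+$, all unlabeled. Both $z_i^-$ and $z_i^+$ have true label $y_i$, where $\sum_iy_i=0$.

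**Theorem 5.2.** *Let $\sigma$ be leaky and $n\ge2$. With one hidden layer, $f_*$ has target risk zero. For the networks of Subsection 4.4, $f_*$ has target risk at least $c_L\cdot\frac1n\sum_iy_i^2$, where $c_L>0$ depends only on $\sigma$ and $L$.*

In both cases the training loss and the MMD tend to zero by Theorem 4.4(e). Their trained values therefore cannot distinguish success from failure. A penalty on all layers also does not remove the question of where the domains are aligned: in these networks, the bottleneck neurons absorb it.

## 6 Conclusion

Tangent-kernel discrepancy minimization acts after a delay proportional to the width and then produces the explicit kernel (5). This kernel provably adapts with one hidden layer and can fail at every larger depth.

**Limitations:** The results concern gradient flow, a fixed gate and smooth activations, so they exclude the exact ReLU. Deep networks are treated only when the lower layers are much wider than the last hidden layer. At times of order $m^2$ and beyond, we obtain only the initial drift in Theorem 4.4(d) and the bounds in Theorem 4.4(e).

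# A Appendix

Appendix A.1 collects basic bounds. Appendices A.2–A.4 treat the dynamics, A.5 generalization, A.6 deep networks, and A.7–A.8 the examples.

## A.1 Notation and Basic Bounds

Let $\Phi(w)=(\Psi(w),\psi(w;\cdot))\in\mathbb R^n\oplus L^2(\mathbb Q)$ and $\varphi(a,w)=a\Phi(w)$. The first two derivatives of $\Phi$ and the first three derivatives of $D$ have operator norm at most $C$. So do $q,\nabla q,\nabla^2q$, and $\nabla^2\varphi$ when $|a|\le2$. Under Assumption 4.1(i), $q\ge\gamma^2$.

The Hessian of $V$ has blocks

$$V_{aa}=q,\qquad V_{aw}=a\nabla q,\qquad V_{ww}=\nabla D^T\nabla D+\sum_kD_k\nabla^2D_k+\tfrac12a^2\nabla^2q. \tag{6}$$

Therefore

$$\nabla^2V\succeq-C(|a|+|D(w)|)\,I\qquad\text{for }|a|\le2. \tag{7}$$

Both $\mathcal L$ and $V$ are nonnegative and $C^2$, so their gradient flows exist uniquely for all time. A prime on a trajectory denotes $d/ds$. Differential inequalities for norms hold almost everywhere.

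We also use a standard fact. If $\sigma$ is leaky and $x_1,\dots,x_n$ are pairwise nonparallel, then the functions $w\mapsto\sigma(w\cdot x_i)$ are linearly independent. Indeed, take a relation with nonzero $i$th coefficient. For each $j\ne i$, differentiate it distributionally in a direction orthogonal to $x_j$ but not to $x_i$. This gives $\sigma^{(n-1)}=0$, whereas a non-affine function with bounded derivative is not a polynomial.

## A.2 Proof of Lemma 4.2

Given $0\ne\zeta\in\mathbb R^K$, set $\zeta_0=-\sum_{k\ge1}\zeta_k$. Let $e$ separate $I=\{k:\zeta_k>0\}$ from its complement. Then

$$e\cdot\nabla D(w)^T\zeta=\sum_{k=0}^K\zeta_k\int\sigma'(w\cdot x)\,g(z)\,e\cdot x\;d\mathbb P_k\ge\kappa\gamma_0\sum_{k=0}^K|\zeta_k|\ge\kappa\gamma_0|\zeta|.\qquad\square$$

## A.3 Proof of Lemma 4.3

The flow (4) reads

$$\bar a'=-q\bar a,\qquad\bar w'=-\nabla D^TD-\tfrac12\bar a^2\nabla q. \tag{8}$$

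Hence $|\bar a|\le|a_0|e^{-\gamma^2s}$ and $|D|'\le-\gamma^2|D|+Ca_0^2e^{-2\gamma^2s}$. It follows that $|D|\le C\rho e^{-\gamma^2s}$. By (8), $|\bar\theta'|$ obeys the same bound, and integration gives convergence to a point $(0,w^\infty)$ with $w^\infty\in\mathcal M$.

Fix $w\in\mathcal M$ and a small $\epsilon>0$. With positive probability a neuron starts within $\epsilon$ of $(0,w)$. It then has $\rho\le C\epsilon$ and stays within $C\epsilon$ of $(0,w)$ forever. This identifies the support. Applying it to $n$ points of $\mathcal M$ whose images under $\Psi$ form a basis gives $\lambda>0$. $\square$

We will need stability of this flow. By (7) and Lemma 4.3, if $|\theta-\bar\theta(s)|\le1$, then

$$(\theta-\bar\theta)\cdot\big(\nabla V(\theta)-\nabla V(\bar\theta)\big)\ge-C\big(\rho e^{-\gamma^2s}+|\theta-\bar\theta|\big)|\theta-\bar\theta|^2. \tag{9}$$

**Lemma A.1.** *Let a single neuron satisfy $\theta'=-\nabla V(\theta)+\xi$ with $\theta(0)=\bar\theta(0)$. For a suitable $C$, put $\Xi=e^{C(1+\rho)}\int_0^T|\xi|\,ds$. If $\Xi<1/(1+T)$, then $|\theta-\bar\theta|\le\Xi$ on $[0,T]$.*

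*Proof.* While $|\theta-\bar\theta|\le1/(1+T)$, inequality (9) gives

$$|\theta-\bar\theta|'\le C\Big(\rho e^{-\gamma^2s}+\frac1{1+T}\Big)|\theta-\bar\theta|+|\xi|.$$

Grönwall's inequality bounds the distance by $\Xi$, so it never reaches $1/(1+T)$. $\square$

## A.4 Proof of Theorem 4.4

In this proof, $\tilde O(v)$ denotes a quantity of norm $\lesssim v$. The exponents hidden in $\lesssim$ never depend on $C_0$ or $C_1$. We choose $C_0$, and then $C_1$, large at the end.

Put $\varepsilon=\mu/m$, $y=(\sqrt{\omega_i}y_i)_i$, and

$$F(\theta)=\frac1{\sqrt m}\sum_ja_j\Psi(w_j),\quad J=\nabla F,\quad\Theta=JJ^T,\quad r=F-y,\quad p=-r/\varepsilon.$$

In the time $s=\varepsilon t$, training is

$$\theta_j'=-\nabla V(\theta_j)+(J^Tp)_j,\qquad(J^Tp)_j=m^{-1/2}\big(\Psi(w_j)\cdot p,\ a_j\nabla\Psi(w_j)^Tp\big). \tag{10}$$

**Step 1: a good event.** The variable $M=1+|D(w_0)|+|\Phi(w_0)|$ is a $C$-Lipschitz function of a standard Gaussian vector and has mean at most $C$. It is therefore sub-Gaussian with constant $C$. Since $m\ge1/\delta$, with probability at least $1-\delta/2$ every neuron has $M\le C\sqrt{\log m}$.

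Let $H_j(s)$ be i.i.d. Hilbert-valued paths with $\mathbb E|H(0)|^2\le C$ and $\mathbb E|H'(s)|^2\le Ce^{-2\gamma^2s}$. Writing each path as the integral of its derivative gives

$$\mathbb E\sup_s\Big|\frac1{\sqrt m}\sum_j(H_j-\mathbb EH)(s)\Big|\le(\mathbb E|H(0)|^2)^{1/2}+\int_0^\infty(\mathbb E|H'|^2)^{1/2}ds\le C.$$

We apply this to four paths: $\varphi(\bar\theta)$, its derivative $-\nabla\varphi\nabla V(\bar\theta)$, the matrix $\Psi\Psi^T(\bar w)$, and the constant path $(\Phi\otimes\Phi/q)(w^\infty)$. By Lemma 4.3, each has initial value bounded by a polynomial in $M$, and derivative bounded by such a polynomial times $e^{-\gamma^2s}$. The first two have mean zero, because the flow (8) and the initial law are invariant under $a\mapsto-a$.

Markov's inequality now gives an event of total probability at least $1-\delta$ on which, for all $s$,

$$\Big|\frac1{\sqrt m}\sum_j\varphi(\bar\theta_j)\Big|+\Big|\frac1{\sqrt m}\sum_j\nabla\varphi\nabla V(\bar\theta_j)\Big|\lesssim1, \tag{11}$$

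and the empirical means of the other two paths are within $\tilde O(m^{-1/2})$ of their expectations. We work on this event. In particular $\mathcal L(\theta(0))\lesssim1$, so $|r|\lesssim1$ at all times.

**Step 2: tracking on $[0,s_0]$.** Let $\Delta_j=\theta_j-\bar\theta_j$ and $|\Delta|^2=\sum_j|\Delta_j|^2$. Let $[0,s_1]\subset[0,s_0]$ be the maximal interval on which $\max_j|\Delta_j|\le m^{-1/4}$. On this interval $|a_j|\le2$, $|\Phi(w_j)|\lesssim1$, and

$$\Theta\succeq\Gamma:=\frac1m\sum_j\Psi(w_j)\Psi(w_j)^T\succeq\frac\lambda2I.$$

Define $b=m^{-1/2}\sum_j\nabla\varphi\nabla V(\theta_j)$, and let $b_X$ be its $\mathbb R^n$ component. The map $\nabla\varphi\nabla V$ has Lipschitz constant $\lesssim1$ on the unit ball around each $\bar\theta_j$. Thus (11) and Cauchy–Schwarz give $|b|\lesssim1+|\Delta|$. From $r'=\Theta p-b_X$ we obtain

$$|r|'\le-\frac\lambda2|p|+|b|. \tag{12}$$

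Since $s_0\lesssim1$, integration yields

$$\int_0^{s_1}|p|\,ds\lesssim1+\sup_{[0,s_1]}|\Delta|. \tag{13}$$

Next, (9) and (10) give

$$\tfrac12(|\Delta|^2)'\le C\big(\sqrt{\log m}\,e^{-\gamma^2s}+m^{-1/4}\big)|\Delta|^2+p\cdot J\Delta.$$

The coefficient of $|\Delta|^2$ has integral at most $C\sqrt{\log m}$. By Taylor's formula, (11) and $|\Delta|^2\le\sqrt m$,

$$|J\Delta|\le|F(\theta)|+|F(\bar\theta)|+Cm^{-1/2}|\Delta|^2\lesssim1.$$

Grönwall's inequality and (13) therefore give

$$\sup|\Delta|^2\lesssim\int_0^{s_1}|p|\,ds\lesssim1+\sup|\Delta|.$$

Hence $\sup|\Delta|\lesssim1$ and $\int_0^{s_1}|p|\,ds\lesssim1$. By (10), the force of the labels on each neuron has integral $\lesssim m^{-1/2}$. Lemma A.1 gives

$$\max_j|\Delta_j|\lesssim m^{-1/2}. \tag{14}$$

For large $C_1$ this is smaller than $m^{-1/4}$, so $s_1=s_0$. This proves (b) on $[0,s_0]$.

Because $|r|=\varepsilon|p|$, inequality (12) also gives

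$$|p(s_0)|\le\varepsilon^{-1}e^{-\lambda s_0/(2\varepsilon)}|r(0)|+\frac2\lambda\sup|b|\lesssim1.$$

Together with (14) and Lemma 4.3, this shows that at $s=s_0$,

$$|p|\lesssim1,\qquad|a_j|+|D(w_j)|+|w_j-w_j^\infty|\lesssim m^{-1/2}. \tag{15}$$

**Step 3: parts (a) and (e).** Fix $s\le1$ and put $\eta=m^{-1/2}+s$. Up to time $s$, each neuron has moved by $\tilde O(\eta)$. The tangent kernel, as an operator from $\mathbb R^n$ to $\mathbb R^n\oplus L^2(\mathbb Q)$, is thus within $\tilde O(\eta)$ of its initial value $\boldsymbol\Theta_0$. Let $P(s)=\int_0^sp$. Using $\int|p|\lesssim1$ and $|b|\lesssim1$, we get on $[0,s]$

$$(F,f)-(F,f)|_{s=0}=\boldsymbol\Theta_0P+\tilde O(\eta),\qquad\varepsilon P'=-r(0)-\Theta(0)P+\tilde O(\eta).$$

The linearized network satisfies the same equations without the error terms. Since $\Theta(0)\succeq\lambda I/2$, the two solutions $P$ differ by $\tilde O(\eta)$. This proves (a).

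By (15), $\mathcal L=\frac12\varepsilon^2|p|^2+\varepsilon\sum_jV(\theta_j)\lesssim\varepsilon$ at $s_0$. The objective decreases, so $|r|^2\lesssim\varepsilon$ and $\sum_jV(\theta_j)\lesssim1$ at all later times. Part (e) follows from (3) and

$$\Big|\int f\,d\nu_k\Big|\le m^{-1/2}\sum_j|a_j||D(w_j)|\le\gamma^{-1}m^{-1/2}\sum_jV(\theta_j).$$

**Step 4: tracking after $s_0$.** Put $\tilde a_j=\sqrt m\,a_j$, and let a subscript $j$ on a function mean evaluation at $w_j$. Equation (10) becomes

$$\tilde a_j'=-q_j\tilde a_j+\Psi_j\cdot p,\qquad w_j'=-(\nabla D^TD)_j+\frac1m\Big(\tilde a_j\nabla\Psi_j^Tp-\tfrac12\tilde a_j^2\nabla q_j\Big). \tag{16}$$

Let $\mathbf K=\frac1m\sum_j\Psi_j\Psi_j^T/q_j$. By Step 1, we can fix $C_2$ so that $\max_j|w_j-w_j^\infty|\le A^{-C_2}$ implies $\Gamma\succeq\lambda I/2$, and hence $\mathbf K\succeq c\lambda I$. Let $[s_0,s_2]\subset[s_0,mA^{-C_0}]$ be the maximal interval on which

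$$\max_j|w_j-w_j^\infty|\le A^{-C_2},\qquad\max_j|w_j'|\le m^{-1/4}. \tag{17}$$

Both inequalities are strict at $s_0$ by (15) and (16). Let $\upsilon$ be the supremum of $\max_j|w_j'|$ on this interval. Define

$$\alpha=\mathbf K^{-1}y,\qquad a_j^*=\frac{\Psi_j\cdot\alpha}{q_j},\qquad\zeta_j=\tilde a_j-a_j^*,\qquad\pi=p-\alpha.$$

Then $|\alpha|+|a_j^*|\lesssim1$ and $|\alpha'|+|(a_j^*)'|\lesssim\upsilon$. At $s_0$ we have $|\zeta_j|+|\pi|\lesssim1$. Moreover,

$$\zeta_j'=-q_j\zeta_j+\Psi_j\cdot\pi-(a_j^*)',\qquad\frac1m\sum_j\zeta_j\Psi_j=F-y=-\varepsilon p. \tag{18}$$

Write $\|\zeta\|^2=\frac1m\sum_j\zeta_j^2$. Since $-\pi\cdot p\le|\alpha|^2/4$, (18) gives

$$(\|\zeta\|^2)'\le-2\gamma^2\|\zeta\|^2-2\varepsilon\,\pi\cdot p+\tilde O(\upsilon)\|\zeta\|\le-\gamma^2\|\zeta\|^2+\tilde O(\varepsilon+\upsilon^2).$$

Therefore

$$\|\zeta\|\lesssim E(s):=e^{-\gamma^2(s-s_0)/2}+m^{-1/2}+\upsilon.$$

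Differentiating the second identity in (18) and substituting the first gives

$$\varepsilon\pi'=-\Gamma\pi+\tilde O(\|\zeta\|+\upsilon).$$

The relaxation rate here is at least $\lambda/(2\varepsilon)\ge\gamma^2$, so $|\pi|\lesssim E(s)$. The first identity in (18) then gives $|\zeta_j|\lesssim E(s)$ for every $j$.

In particular $|\tilde a_j|+|p|\lesssim1$. By (16), $w_j'=-(\nabla D^TD)_j+\tilde O(1/m)$, so $|D(w_j)|'\le-\gamma^2|D(w_j)|+\tilde O(1/m)$. With (15), we conclude that

$$|D(w_j)|+|w_j'|\lesssim m^{-1/2}e^{-\gamma^2(s-s_0)}+\frac1m,\qquad|w_j-w_j^\infty|\lesssim m^{-1/2}+\tau. \tag{19}$$

For large $C_0$ and $C_1$, these bounds improve both inequalities in (17) strictly. Hence $s_2=mA^{-C_0}$ and $\upsilon\lesssim m^{-1/2}$. Since also $|a_j|\lesssim m^{-1/2}$, part (b) is complete.

**Step 5: parts (c) and (d).** Let $s\ge2s_0$. Then $|\zeta_j|+|\pi|\lesssim m^{-1/2}$, so

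$$f_t=\frac1m\sum_j\frac{\psi(w_j;\cdot)\Psi_j^T}{q_j}\,\mathbf K^{-1}y+\tilde O(m^{-1/2})\quad\text{in }L^2(\mathbb Q).$$

By (19) and Step 1, replacing $w_j$ by $w_j^\infty$ and averages by expectations costs $\tilde O(m^{-1/2}+\tau)$. The weights $\omega_i$ cancel, and the result is $f_*$. This proves (c).

The same replacement in $\alpha$ turns (16) into

$$w_j'=-(\nabla D^TD)_j+\frac1m\Big(\nabla G(w_j^\infty)+\tilde O(m^{-1/2}+\tau)\Big).$$

Let $\Pi(w)$ be the orthogonal projection onto $\ker\nabla D(w)$. It is $C$-Lipschitz by Assumption 4.1(i), and $\Pi(w_j)$ annihilates the first term. By (19), $|w_j'|\lesssim1/m$ for $s\ge2s_0$. Hence

$$\Pi(w_j^\infty)w_j'=\frac1m\Big(\nabla_{\mathcal M}G(w_j^\infty)+\tilde O(m^{-1/2}+\tau)\Big).$$

Integrating from $2s_0$ proves (d) for the tangential component. For the normal component, use Assumption 4.1(i) and

$$|\nabla D(w_j^\infty)(w_j-w_j^\infty)|\le|D(w_j)|+C|w_j-w_j^\infty|^2\lesssim m^{-1}+\tau^2.\qquad\square$$

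## A.5 Proof of Theorem 4.6

Steps 1–3 concern the population penalty. Lemma 4.2 gives Assumption 4.1(i) for both the population and the empirical domains. Decompose $w=u+v$ with $u\in\mathcal U$ and $v\in\mathcal S$.

**Step 1: $\mathcal M=\mathcal U$.** Equality of the projected laws gives $\mathcal U\subset\mathcal M$. Conversely, let $D(u+v)=0$. The function $h\mapsto\mathbb E\sigma(u\cdot x+h)$ is the same in every domain and maps onto $\mathbb R$. Choose $h$ so that it equals the common mean of $\sigma(w\cdot x)$. By the mean value theorem, there is a bounded function $\bar\sigma(x)\ge\kappa$ with

$$(v-he_d)\cdot\int\bar\sigma(x)\,x\,d\mathbb P_k=0,\qquad k=0,\dots,K.$$

The projections of these $K+1$ integrals onto $\mathcal S\oplus\mathbb Re_d$ are linearly independent. To see this, pair a nontrivial combination with the vector separating its sign pattern, or with $e_d$ if its coefficients have one sign. The pairing is nonzero. The projections thus form a basis of $\mathcal S\oplus\mathbb Re_d$, and $v=0$.

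Consequently, for $\epsilon\le1$, a neuron with $|(a_0,v_0)|\le\epsilon$ has $\rho\le C\epsilon$, and Lemma 4.3 gives

$$|(\bar a,\bar v)|+|D(\bar w)|+|\bar\theta'|\le C\epsilon e^{-\gamma^2s}. \tag{20}$$

This event is independent of $u_0$ and has probability at least $c\epsilon^{K+1}$.

The projected labeled inputs are almost surely distinct and have last coordinate one, so $\lambda_0>0$ by Appendix A.1. On the event above, $|\Psi(\bar w(s))-\Psi(u_0)|\le C\epsilon$ for all $s$. Taking $\epsilon=c\sqrt{\lambda_0}$ gives

$$\lambda\ge c\lambda_0^{(K+3)/2}. \tag{21}$$

**Step 2: the limiting neurons cover $\mathcal U$.** Put $\ell(u)=\int|u\cdot x|\,d\mathbb P_0$. We claim that

$$\operatorname{Law}(w^\infty)\ \ge\ c\,e^{-\ell}\cdot\mathcal N(0,I_{\mathcal U}). \tag{22}$$

Fix $|(a_0,v_0)|\le\epsilon$, where $\epsilon$ is now a small constant, and consider the map $T_s:u_0\mapsto\bar u(s)$. The derivative $W=\partial\bar\theta(s)/\partial u_0$ solves $W'=-\nabla^2V\,W$. By (7) and (20), $\|W\|\le C$.

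We bound the trace norm of $\Pi_{\mathcal U}\nabla^2V$ using the blocks in (6).

- The block $a\nabla q$ has rank at most one and norm at most $C|a|$.
- The matrix $\Pi_{\mathcal U}\nabla D^T$ has rank at most $K$. It vanishes for $w\in\mathcal U$, so its norm is at most $C|v|$.
- The matrices $\nabla^2D_k=\int\sigma''(w\cdot x)xx^Td\nu_k$ have trace norm at most $C$.
- So does $\frac12\nabla^2q=\sum_k\big[(\nabla^2D_k)^2+\int\sigma'''(w\cdot x)(x\cdot\nabla D_k)\,xx^Td\nu_k\big]$.

By (20), $\|\Pi_{\mathcal U}\nabla^2V\|_{\rm tr}\le C\epsilon e^{-\gamma^2s}$ along the flow. Since $\nabla T_s=\Pi_{\mathcal U}W$, integration gives

$$\|\nabla T_s-I\|_{\rm tr}\le C\epsilon\le\tfrac12.$$

Hence $T_s$ is a diffeomorphism of $\mathcal U$ with $0<\det\nabla T_s\le2$.

By (8), the velocity has the form

$$\bar w'=\sum_{k=0}^K\int\chi_k(x)\,x\,d\mathbb P_k,\qquad|\chi_k|\le C(|D|+\bar a^2). \tag{23}$$

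Thus $|\bar u\cdot\bar w'|\le C\epsilon e^{-\gamma^2s}\ell(\bar u)$. The function $\ell$ is $R$-Lipschitz and the path has length at most $C\epsilon$. For small $\epsilon$, it follows that

$$\tfrac12\big||\bar u(s)|^2-|u_0|^2\big|\le1+\ell(\bar u(s)).$$

By the change of variables formula, the density of $\bar u(s)$ relative to $\mathcal N(0,I_{\mathcal U})$ is at least $\frac12e^{-1-\ell}$. Averaging over $(a_0,v_0)$ and taking the weak limit $s\to\infty$ proves (22).

**Step 3: the risk of $f_*$.** By (22) and $q\le C$, the kernel $\mathcal K_*$ dominates $c\,\mathbb E_u[e^{-\ell(u)}\sigma(u\cdot x)\sigma(u\cdot x')]$ in the positive semidefinite order. Jensen's inequality gives $\mathbb E_ue^{2\ell(u)}\le2e^{2R^2}$. Therefore

$$\|f^\circ\|_{\mathcal K_*}^2\le C\,\mathbb E_u[\beta(u)^2e^{\ell(u)}]\le CB^2.$$

The interpolant $f_*$ is an orthogonal projection of $f^\circ$ in this space. So $f_*-f^\circ$ has norm at most $CB$ and vanishes on the labeled sample.

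We use [24, Theorem 1] for the squared loss. If a class is bounded by $H$ and has worst-case Rademacher complexity at most $H/\sqrt n$, then with probability at least $1-\delta$, every member that vanishes on $n$ i.i.d. points has mean square at most $CH^2(\log^3(2n)+\log(1/\delta))/n$.

Since $\mathcal K_*(x,x)\le C$, this applies to the ball of radius $CB$ and bounds the source risk of $f_*$. Both $f_*$ and $f^\circ$ depend only on $\Pi_{\mathcal U}x$, so the risk under $\mathbb Q$ equals the source risk.

**Step 4: finitely many unlabeled examples.** Hats denote quantities for the empirical penalty. Run both label-free flows from the same initial neuron $\theta_0$. The population flow is the empirical flow forced by $\xi=(\nabla\hat V-\nabla V)(\bar\theta)$.

The point $\bar w(s)$ is independent of the unlabeled sample. At that point, $\hat D$, $\nabla\hat D$ and $\nabla^2\hat D$ are differences of sample means of Hilbert-valued variables with bounded second moments. Averaging over the sample and $\theta_0$ gives

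$$\mathbb E|\xi(s)|^2+\mathbb E|\hat q(w^\infty)-q(w^\infty)|^2\le C/N. \tag{24}$$

Apply Lemma A.1 to $\hat V$ with $T=\gamma^{-2}\log N$. If its hypothesis fails, then $(1+T)\Xi\ge1$, and we use instead the bound $C(\rho+\hat\rho)$ on the two path lengths. After time $T$, the paths move by at most $C(\rho+\hat\rho)/N$. In all cases,

$$\sup_s|\hat\theta(s)-\bar\theta(s)|\le(1+T)\,e^{C(1+\rho+\hat\rho)}\Big(\int_0^T|\xi|\,ds+\frac1N\Big). \tag{25}$$

The integrands defining $\hat{\mathcal K}_*(x,x')$ and $\mathcal K_*(x,x')$ differ by at most $|\hat w^\infty-w^\infty|+|\hat q(w^\infty)-q(w^\infty)|$ times a polynomial in $\rho,\hat\rho,|w_0\cdot x|,|w_0\cdot x'|$. For every fixed sample, these four variables are uniformly sub-Gaussian. Cauchy–Schwarz in $\theta_0$, with (25) and (24), yields

$$\mathbb E\sup_{|x|,|x'|\le R}|\hat{\mathcal K}_*(x,x')-\mathcal K_*(x,x')|\le C\,\frac{\log^2N}{\sqrt N}.$$

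The same argument bounds the difference of the matrices defining $\lambda$, uniformly in $s$. By Markov's inequality and (21), the assumed size of $N$ ensures that, with probability at least $1-\delta$,

$$\hat\lambda\ge\lambda/2,\qquad\|\hat f_*-f_*\|_{\mathbb Q}\le\frac{C\log^2N}{\lambda^2\delta\sqrt N}\le n^{-1/2}.$$

In particular, the empirical problem satisfies Assumption 4.1(ii). Finally, apply Theorem 4.4(c) with $\tau\le m^{-1/2}$. The assumed size of $m$ gives $\|f_t-\hat f_*\|_{\mathbb Q}\le n^{-1/2}$ with probability at least $1-\delta$. Combining the three events, with $\delta/3$ in place of $\delta$, completes the proof. $\square$

## A.6 Proof of Theorem 4.7

Let $\mathbf W$ collect the weights below the output layer. Let $J_h$ be the Jacobian of $(h_j(z))_{j\le m,z\in Z}$ with respect to $\mathbf W$, and put $\mathbf T=J_hJ_h^T$. We use three known facts for fixed $m$ and $m'\to\infty$.

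1. At initialization, the vectors $h_j\in\mathbb R^Z$ converge in law to independent $\mathcal N(0,\Sigma_h)$ vectors [25].
2. At initialization, $\mathbf T\to I_m\otimes\Theta_h$ in probability, where the limiting NTK satisfies $\Theta_h\succeq\Sigma_h$ [15, 25].
3. On any ball of fixed radius around the initial weights, the supremum of the operator norm of $\nabla_{\mathbf W}^2h_j(z)$ tends to zero in probability [18].

We have $\Sigma_h\succ0$. For the first hidden layer, this is the linear independence in Appendix A.1. Each later layer preserves positive definiteness, because it applies a bijective $\sigma$ coordinatewise to a Gaussian vector of full support.

By the chain rule, the objective has the form $\mathcal L=\mathcal F(a,h,\mathbf T)$, where $\mathcal F$ is $C^2$ and does not depend on $m'$. Up to time $T$, gradient flow stays within distance $\sqrt{T\mathcal L(0)}$ of its starting point, and this radius is bounded in probability. On that ball, facts 2 and 3 give $\mathbf T=I_m\otimes\Theta_h+o_P(1)$ and $\nabla_{\mathbf W}\mathbf T=o_P(1)$, while $(a,h)$ is bounded in probability. Hence, uniformly on $[0,T]$,

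$$\frac{da}{dt}=-\partial_a\mathcal F+o_P(1),\qquad\frac{dh_j}{dt}=-\Theta_h\,\partial_{h_j}\mathcal F+o_P(1),$$

with $\mathcal F$ evaluated at $(a,h,I_m\otimes\Theta_h)$. Grönwall's inequality and fact 1 give convergence in law to the solution without the error terms.

Let $x(z)$ be the column of $\Theta_h^{1/2}$ indexed by $z$, and write $h_j=\Theta_h^{1/2}w_j$. Then $h_j(z)=w_j\cdot x(z)$. The contribution of $\mathbf W$ to the squared MMD becomes $\frac1m\sum_ja_j^2q(w_j)$. So the limiting equations are exactly gradient flow on (2) for the model (1), with

$$0\prec\Lambda=\Theta_h^{-1/2}\Sigma_h\Theta_h^{-1/2}\preceq I.$$

The vectors $g(z)x(z)$ are linearly independent, so every partition of the domains is separable. Lemma 4.2 gives Assumption 4.1(i).

The map $w\mapsto\psi(w;\cdot)$ is a homeomorphism of $\mathbb R^Z$ that carries $\mathcal M$ onto $\mathcal H$. Any values on $X$ extend to an element of $\mathcal H$, by adjusting the value at one unlabeled point in each of $\mathbb P_1,\dots,\mathbb P_K$. This gives Assumption 4.1(ii) and proves (a).

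On a finite set, the space of the kernel (5) is the span of the support of $\psi(w^\infty;\cdot)$. By Lemma 4.3, that support is $\mathcal H$. This proves (b). $\square$

## A.7 Proof of Corollary 5.1

Take $\mathcal S_\pm=\operatorname{span}\{(\pm1,2,0)\}$. The nuisance coordinate $\pm x_1+2x_2$ lies in $[-2,2]$ on the source and in $[3,7]$ on the target. The invariant coordinate $2x_1\mp x_2$ equals $2\xi$ in both domains. So Assumption 4.5 holds, and the labels are $f_\pm^\circ(x)=(2x_1\mp x_2)/4$.

Since $\sigma'-\frac34$ is odd, Gaussian integration by parts gives $\mathbb E_u[(u\cdot e)\sigma(u\cdot x)]=\frac34\,e\cdot x$ for $e\in\mathcal U$. Thus $f_\pm^\circ$ has the form required in Theorem 4.6 with $B\le C$. The case $1<b<2$ follows from Steps 1–3 of Appendix A.5 and Theorem 4.4(c).

Both targets lie on the line $x_2=2$, where $f_-^\circ-f_+^\circ=1$. Their densities agree on $|x_1|\le1$, which has mass $1/2$ under each. At every such point, the two squared errors of any single function sum to at least $1/2$. Its two risks therefore sum to at least $1/4$. The function $f_t^{\rm lin}$ is the same in both problems, so Theorem 4.4(a) gives the case $b<1$. $\square$

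## A.8 Proof of Theorem 5.2

**One hidden layer.** Assumption 4.5 holds with $\mathcal S=\mathbb Re_{n+1}$. By Step 1 of Appendix A.5, $\mathcal M=\mathcal U$, and Assumption 4.1(ii) follows from Appendix A.1. Hence $f_*(z_i^+)=f_*(z_i^-)=y_i$.

**Deep networks.** Use the model of Appendix A.6. We first check that $R$ and $\gamma$ can be chosen independently of $n$.

All inputs have squared norm $3$. So $\Theta_h(z,z')=\vartheta(z\cdot z')$, where $\vartheta$ depends only on $\sigma$ and $L$ and has a power series with nonnegative coefficients. This follows from the Hermite expansion of the layer kernels [26] and the NTK recursion [15]. Since $\Theta_h\succ0$, the function $\vartheta$ is nonconstant, and therefore strictly increasing on $[0,3]$.

We have $|x(z)|^2=\vartheta(3)$. The vector $e=\frac1n\sum_i(x(z_i^+)-x(z_i^-))$ has bounded norm, and

$$\pm e\cdot x(z_i^\pm)=\frac{\vartheta(3)-\vartheta(1)}n+\frac{n-1}n\big(\vartheta(2)-\vartheta(0)\big)\ge c.$$

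By Lemma 4.2, all constants below depend only on $\sigma$ and $L$.

Permuting the indices $i$, or exchanging the two domains, preserves $V$ and the initial law. Consequently

$$\mathcal K_*(z_i^\pm,z_j^\pm)=\alpha_1\mathbf 1_{i=j}+\beta_1,\qquad\mathcal K_*(z_i^+,z_j^-)=\alpha_2\mathbf 1_{i=j}+\beta_2,$$

with $0<\alpha_1\le C$. For centered labels, $f_*(z_i^+)=(\alpha_2/\alpha_1)y_i$. The target risk is therefore $(1-\alpha_2/\alpha_1)^2\cdot\frac1n\sum_iy_i^2$, and it suffices to prove $\alpha_1-\alpha_2\ge c$. Writing $\psi_i^\pm=\psi(w^\infty;z_i^\pm)$, we have

$$4(\alpha_1-\alpha_2)=\mathbb E\,\frac{\big((\psi_1^--\psi_2^-)-(\psi_1^+-\psi_2^+)\big)^2}{q(w^\infty)}. \tag{26}$$

Let $d^\pm(s)=\bar w(s)\cdot(x(z_1^\pm)-x(z_2^\pm))$. The vector $x(z_1^\pm)-x(z_2^\pm)$ is orthogonal to both $x(z_i^+)$ and $x(z_i^-)$ for every $i\ge3$. Each input has mass $1/n$ in its domain. By (23) and Lemma 4.3,

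$$|d^\pm(\infty)-d^\pm(0)|\le C\rho/n.$$

The pair $(d^-(0),d^+(0))$ is a nondegenerate Gaussian vector whose law does not depend on $n$, and $\mathbb E\rho\le C$. Thus, for all $n$ above a constant $n_0$, with probability at least $c$ we have $d^-(\infty)\ge1$ and $d^+(\infty)\le-1$. On this event the numerator in (26) is at least $4\kappa^2$. Since $q\le C$, we obtain $\alpha_1-\alpha_2\ge c$.

For each of the finitely many $n\le n_0$, the linear functional in (26) does not vanish on $\mathcal H$, so (26) is positive by Theorem 4.7(b). Taking the minimum of these bounds completes the proof. $\square$
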